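# A Short Proof of a Corrected Regression Bound for Group Lasso with Incoherent Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duarte, Bajwa and Calderbank stated a near-optimal regression bound for the group lasso with $p$ groups of size $m$, a uniformly random support, independent group directions, and a design of small block coherence. We give a short, self-contained proof of their bound when an anisotropy parameter $\kappa\in[1,m]$ of the directions is at most $\log(pm)$. This covers arbitrary direction laws for $m\le\log(pm)$ and isotropic laws for all $m$. Without such a restriction their statement is false, as we show by an explicit example. For larger $\kappa$ we prove the same bound after replacing $\log(pm)$ by $\kappa$ in the sparsity hypothesis.

## 1 Introduction

The group lasso [14] estimates a regression vector whose nonzero entries occur in a few known groups. For the ordinary lasso, Candès and Plan [4] showed that small coherence and a bound on the spectral norm of the design give near-optimal regression error, if the support and signs are random. Duarte, Bajwa and Calderbank [7, Theorem 1] stated the analogous result for groups. Their argument rests on a separate theorem about random block subdictionaries, which extends one of Tropp [11].

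Our goal is a simpler proof. The main idea is to reveal the active groups one at a time. Each block column of the upper triangular part of their Gram matrix then depends only on the past and one new index. Two uses of one exponential moment bound show that the Gram matrix is well conditioned, with no decoupling, Poissonization or Khintchine inequality. A single convexity inequality turns this into the regression bound. Beyond textbook facts, the only result we import is the Golden–Thompson inequality.

One qualification is unavoidable: **Theorem 1 of [7] is false as printed**, with constants independent of the group size. It can fail when the groups are large and their directions concentrate near a line. We therefore prove it with one added hypothesis, and show that this hypothesis cannot be removed. The added hypothesis is automatic if $m\le\log(pm)$ or the directions are isotropic. In those cases we obtain the original statement in full.

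Section 2 sets up the problem, Section 3 states the results, and Section 4 compares them with earlier work. The proofs are in the appendices.

## 2 Background and Notation

We observe $y=X\beta+z\in\mathbb R^n$. The design $X=[X_1\ \cdots\ X_p]$ has unit-norm columns, arranged in blocks $X_i\in\mathbb R^{n\times m}$, and $\beta$ has corresponding blocks $\beta_i\in\mathbb R^m$. The noise $z\sim N(0,\sigma^2\mathrm{Id})$ is independent of $\beta$.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|b\|_{2,1}=\sum_i\|b_i\|$. The matrix $X_J$ consists of the blocks indexed by $J$. Put
$$\Lambda=\log(pm),\qquad \lambda=\sqrt{2\Lambda},\qquad \tau=2\lambda\sigma\sqrt m,$$
so that $\tau^2=8m\sigma^2\Lambda$. A group lasso estimate is any
$$\widehat\beta\in\arg\min_b\ \tfrac12\|y-Xb\|^2+\tau\|b\|_{2,1}.\tag{1}$$
The coherence $\mu$ is the largest absolute inner product between distinct columns of $X$. The block coherence is
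$$\mu_B=\max\Big\{\max_{i\ne j}\|X_i^*X_j\|,\ \max_i\|X_i^*X_i-\mathrm{Id}\|\Big\}.$$

## 3 Regression Performance

Let $I=\{i:\beta_i\neq0\}$, and call $s_i=\beta_i/\|\beta_i\|$ the direction of block $i\in I$. We assume that $I$ is uniform over the $k$-subsets of $\{1,\dots,p\}$, where $k\ge1$, and that the directions are independent given $I$. We also assume **either** of the following:

- **(a)** the law of $s_i$ given $I$ is the same for every $I$ containing $i$;
- **(b)** $\mathbb E[s_i\mid I]=0$ for every $i\in I$.

Alternative (a) is the natural reading of the product formula in the model of [7]. Under it, we do not need their further assumption that the coefficients have zero median. Alternative (b) is what their proof uses. The magnitudes $\|\beta_i\|$ are arbitrary.

The *anisotropy* of the model is
$$\kappa=m\max_{I,\ i\in I}\big\|\mathbb E[s_is_i^*\mid I]\big\|.$$
These matrices have trace one, so $1\le\kappa\le m$. The directions are *isotropic* if $\kappa=1$. This holds, for example, for uniform directions and for blocks with i.i.d. symmetric entries.

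**Theorem 1.** *Let $C_0=10^{-6}$ and $C_1=10^{-3}$. Suppose that $\beta$ follows the model above and that*
$$\mu_B\le\frac{C_1}{\log(pm)},\qquad k\le\frac{C_0\,p}{\|X\|^2\max\{\log(pm),\kappa\}}.$$
*Then, with probability at least $1-(pm)^{-1}(2\pi\log(pm))^{-1/2}-4(pm)^{-2}$, every solution of (1) satisfies*
$$\|X\beta-X\widehat\beta\|^2\le72\,mk\sigma^2\log(pm).$$

The statement in [7] has $\log(pm)$ in place of the maximum. It also assumes $\mu\le1/m$, and it has the larger term $8(pm)^{-2\log2}$ in place of $4(pm)^{-2}$. Theorem 1 therefore contains it whenever $\kappa\le\log(pm)$. Since $\kappa\le m$, Theorem 1 also contains it for all direction laws if $C_0$ may depend on $m$. The next result shows that, for general direction laws, some such dependence is necessary.

**Theorem 2.** *Let $m\ge16$ and $q$ be powers of two, and put $p=q(m+1)$, $k=16q$ and $n=pm-1$. For every $C>0$ and $\sigma>0$ there exist*

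- *a design with unit-norm columns, $\|X\|^2\le2$, $\mu\le1/m$ and $\mu_B\le q^{-1/2}$, and*
- *a model satisfying both (a) and (b), with symmetric coefficients and $\kappa=m$,*

*such that $\|X\beta-X\widehat\beta\|^2>Cmk\sigma^2\log(pm)$ with probability at least $1/2$.*

To contradict [7], fix any proposed constants $C_0,C_1,C$. Let $q$ be large, and let $m$ be the least power of two above $(64/C_0)\log q$. Then $\log(pm)\le2\log q$, and all the hypotheses of [7] hold, but its conclusion fails.

Thus failure begins when $\kappa$ is a large constant multiple of $\log(pm)$. Moreover, $k\le32p/(\kappa\|X\|^2)$ in the example. The added restriction in Theorem 1 therefore has the right order, at least for $\kappa=m$.

## 4 Discussion and Related Work

The gap in [7] is in its Appendix A.3. There the sum of the squared spectral norms of the blocks of a matrix is equated with the squared spectral norm of the whole matrix. This is correct for $m=1$, but in general the sum can be $m$ times larger.

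The later paper [2] imposes a further restriction in its conditioning theorem, namely $k\lesssim1/(\bar\mu_B^2\log(pm))$, where $\bar\mu_B$ is a quadratic mean of the block coherences. Our example violates this restriction, so it does not contradict results that assume it. Under the present bound on $\mu_B$, Appendix A.1 obtains the conditioning without it.

The simplest earlier route to conditioning that we know is that of Chrétien and Darses [5], for $m=1$. It uses Poissonization, a tail decoupling inequality derived from a fourth moment bound for Rademacher chaos, and three applications of the matrix Chernoff inequality. Ruetz and Schnass [9] follow the same plan. Schnass [10] uses matrix martingales, but keeps the decoupling and the three estimates. Here the triangular splitting removes the decoupling and one estimate, and sampling in order removes Poissonization. The regression argument is also shorter than those of [4, 7]. It needs no splitting of the error vector and only one union bound over the noise.

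Several ingredients are borrowed.

- Lemma 1 is the Ahlswede–Winter argument [1] for an adapted sequence; compare [12].
- Lemma 2 uses Gaussian linearization as in [8].
- Triangular splitting is a standard device for scalar quadratic forms. We have not seen it used for random subdictionaries.
- The least-squares vector $w$ below is the one used in [4]. Bounding prediction error through optimality conditions and projections is familiar from [6, 13].
- In case (a) we enlarge the support in order to randomize signs. This adapts the derandomization of [3], using the classical swap with a ghost sample.

## A Proof of Theorem 1

We need two lemmas. The first uses the Golden–Thompson inequality: $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric matrices $A,B$.

**Lemma 1.** *Draw $i_1,\dots,i_K$ uniformly without replacement from $\{1,\dots,p\}$, where $K\le p/2$. For each $\ell$, let $Y_\ell(1),\dots,Y_\ell(p)$ be positive semidefinite $d\times d$ matrices of norm at most $R$, determined by $i_1,\dots,i_{\ell-1}$. Then for $t>0$, with probability at least $1-de^{-t}$,*
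$$\Big\|\sum_{\ell=1}^KY_\ell(i_\ell)\Big\|\le\frac{4K}{p}\max_\ell\Big\|\sum_{i=1}^pY_\ell(i)\Big\|+Rt.$$

*Proof.* Scale so that $R=1$. Put $S_\ell=\sum_{j\le\ell}Y_j(i_j)$ and $a_\ell=\frac2p\|\sum_iY_\ell(i)\|$. Given the past, $i_\ell$ is uniform on at least $p/2$ indices, so $\mathbb E_{\ell-1}Y_\ell(i_\ell)\preceq a_\ell\mathrm{Id}$. Since $e^x\le1+2x$ on $[0,1]$,
$$\mathbb E_{\ell-1}\operatorname{tr}e^{S_\ell}\le\operatorname{tr}\big(e^{S_{\ell-1}}\,\mathbb E_{\ell-1}e^{Y_\ell(i_\ell)}\big)\le e^{2a_\ell}\operatorname{tr}e^{S_{\ell-1}}.$$
Each $a_\ell$ is determined by the past, so iteration gives $\mathbb E\exp(\|S_K\|-2\sum_\ell a_\ell)\le d$. Markov's inequality finishes the proof. ∎

**Lemma 2.** *Let $v=\sum_\ell\xi_\ell$, where the $\xi_\ell$ are independent, centered, supported on fixed disjoint sets of coordinates, and satisfy $\|\xi_\ell\|^2\le2$. For a fixed matrix $W$ and $t>0$, with probability at least $1-e^{-t}$,*
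$$\|Wv\|^2\le8\,\mathbb E\|Wv\|^2+32t\|W\|^2.$$

*Proof.* Scale so that $\|W\|=1$. Let $\xi'_\ell$ be independent copies, and let $B$ have columns $b_\ell=W(\xi_\ell-\xi'_\ell)$. The supports are disjoint, so $\|B\|^2\le8$. Let $\varepsilon$ be a vector of fair signs and $g$ a standard Gaussian vector. Jensen's inequality, symmetry and $\cosh x\le e^{x^2/2}$ give
$$\mathbb Ee^{\|Wv\|^2/32}\le\mathbb Ee^{\|B\varepsilon\|^2/32}=\mathbb Ee^{\langle g,B\varepsilon\rangle/4}\le\mathbb Ee^{\|B^*g\|^2/32}=\mathbb E\det\big(\mathrm{Id}-\tfrac1{16}BB^*\big)^{-1/2}.$$
Since $(1-x)^{-1/2}\le e^x$ on $[0,\frac12]$, the last term is at most
$$\prod_\ell\mathbb Ee^{\|b_\ell\|^2/16}\le\exp\Big(\tfrac18\sum_\ell\mathbb E\|b_\ell\|^2\Big)=\exp\big(\tfrac14\mathbb E\|Wv\|^2\big),$$
where we again used $e^x\le1+2x$ on $[0,1]$. Apply Markov's inequality. ∎

**Centering the directions.** List $I$ in uniformly random order as $i_1,\dots,i_k$. Let $\tilde s_i$ denote $s_i$ placed in block $i$, with zeros elsewhere.

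- In case (b), put $K=k$ and $\xi_\ell=\tilde s_{i_\ell}$. Let $\mathcal F$ be generated by the list.
- In case (a), put $K=2k$. Draw the missing directions $s_i$, $i\notin I$, independently from their laws, so that $s_1,\dots,s_p$ are independent of each other and of the list. Draw $i_{k+1},\dots,i_{2k}$ uniformly without replacement outside $I$, and put $\xi_\ell=\tilde s_{i_\ell}-\tilde s_{i_{k+\ell}}$. Let $\mathcal F$ be generated by the $k$ unordered pairs $\{i_\ell,i_{k+\ell}\}$. Given $\mathcal F$, the pairs are oriented by independent fair coins, so the $\xi_\ell$ are independent and symmetric.

In both cases $i_1,\dots,i_K$ is a uniform sample without replacement, and $J=\{i_1,\dots,i_K\}\supseteq I$ is determined by $\mathcal F$. Regard $v=\sum_{\ell\le k}\xi_\ell$ as a vector with blocks indexed by $J$. These blocks are unit vectors, and $v_i=s_i$ for $i\in I$.

Given $\mathcal F$, Lemma 2 applies to $v$. The inequality $(x-x')(x-x')^*\preceq2xx^*+2x'x'^*$ gives $\mathbb E[vv^*\mid\mathcal F]\preceq(2\kappa/m)\mathrm{Id}$. Hence, for $W$ determined by $J$, with conditional probability at least $1-(pm)^{-3}$,
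$$\|Wv\|^2\le\frac{16\kappa}{m}\|W\|_F^2+96\Lambda\|W\|^2.\tag{2}$$

**Three conditions.** Put
$$\rho=\frac{K\|X\|^2}{p}\le\frac{2C_0}{\max\{\Lambda,\kappa\}},\qquad\eta=\frac{20C_0}{\Lambda},\qquad G=X_J^*X_J.$$
The hypotheses force $K\le p/2$ and $\Lambda\ge1$, and thus $\mu_B\le10^{-3}$. Let $P$ be the orthogonal projection onto the range of $X_J$. We will verify the following.

- **Gram condition.** $\|G-\mathrm{Id}\|\le\frac12$, and $\|X_j^*X_{J\setminus\{j\}}\|^2\le\eta$ for every $j\le p$.
- **Noise condition.** $\|Pz\|^2\le K\tau^2/2$, and $\|X_j^*(\mathrm{Id}-P)z\|^2\le\tau^2/2$ for $j\notin J$.
- **Direction condition.** The vector $w=X_JG^{-1}v$ satisfies $\|X_j^*w\|\le\frac14$ for $j\notin J$.

These conditions imply the error bound. Let $u=(\mathrm{Id}-P)z+\tau w$. Then $X_J^*u=\tau v$, while $\|X_j^*u\|\le\tau/\sqrt2+\tau/4<\tau$ for $j\notin J$. So $X^*u$ is a subgradient of $\tau\|\cdot\|_{2,1}$ at $\beta$.

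With $h=\widehat\beta-\beta$, optimality in (1) says that $X^*(z-Xh)$ is a subgradient of the same function at $\widehat\beta$. Subgradients are monotone, so
$$\langle z-Xh-u,\,Xh\rangle\ge0.$$
Since $\|w\|^2=v^*G^{-1}v\le2K$, Cauchy–Schwarz yields
$$\|Xh\|\le\|z-u\|=\|Pz-\tau w\|\le\tau\sqrt{K/2}+\tau\sqrt{2K}.$$
Therefore $\|Xh\|^2\le\frac92K\tau^2\le72\,mk\sigma^2\Lambda$.

### A.1 Gram condition

Fix $j$. Apply Lemma 1 with $Y_\ell(i)=X_j^*X_iX_i^*X_j$ for $i\ne j$ and $Y_\ell(j)=0$, taking $R=C_0/\Lambda^2\ge\mu_B^2$ and $t=3\Lambda$. We have $\|\sum_iY_\ell(i)\|\le\|X_j^*X\|^2\le2\|X\|^2$. A union bound over $j$ shows that, except with probability $(pm)^{-2}$,
$$\|X_j^*X_{J\setminus\{j\}}\|^2\le8\rho+3C_0/\Lambda\le\eta\quad\text{for all }j.\tag{3}$$

Now arrange the blocks of $G$ in the order drawn, and let $U$ be its strictly upper block triangular part. Then
$$\|G-\mathrm{Id}\|\le\mu_B+2\|U\|.\tag{4}$$
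The $\ell$th block column of $U$ is $A_\ell X_{i_\ell}$, where
$$A_\ell=[X_{i_1}\ \cdots\ X_{i_{\ell-1}}\ 0\ \cdots\ 0]^*\in\mathbb R^{Km\times n}$$
depends only on the earlier draws. Let $Y_\ell(i)=A_\ell X_iX_i^*A_\ell^*$ if this matrix has norm at most $\eta$, and let $Y_\ell(i)=0$ otherwise.

When (3) holds, none of the selected matrices is truncated, so $\sum_\ell Y_\ell(i_\ell)=UU^*$. Also, by (4),
$$\Big\|\sum_iY_\ell(i)\Big\|\le\|A_\ell X\|^2\le\|X\|^2\|G\|\le\|X\|^2(2+2\|U\|).$$
Apply Lemma 1 with $R=\eta$ and $t=3\Lambda$. Outside a further event of probability $(pm)^{-2}$,
$$\|U\|^2\le4\rho(2+2\|U\|)+3\eta\Lambda\le C_0(76+16\|U\|).$$
This forces $\|U\|\le1/100$, and (4) gives $\|G-\mathrm{Id}\|\le\frac12$. The Gram condition, which is a property of the set $J$ alone, thus fails with probability at most $2(pm)^{-2}$.

### A.2 Noise condition

Fix $J$. Take an orthonormal basis of the range of $X_J$, together with the columns of $(\mathrm{Id}-P)X_j$ for $j\notin J$. This gives at most $pm$ vectors $x$, each of norm at most one. For each of them, the Gaussian tail bound gives
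$$\mathbb P\big(|\langle x,z\rangle|>2\sigma\sqrt\Lambda\big)\le(pm)^{-2}(2\pi\Lambda)^{-1/2}.$$
So, except with probability $(pm)^{-1}(2\pi\Lambda)^{-1/2}$, all of them satisfy $\langle x,z\rangle^2\le4\sigma^2\Lambda=\tau^2/(2m)$. Summing squares gives both parts of the condition.

### A.3 Direction condition for $\kappa\le\log(pm)$

Condition on $\mathcal F$, and suppose that the Gram condition holds. For $j\notin J$ we have $X_j^*w=Wv$, where $W=X_j^*X_JG^{-1}$. This matrix has $m$ rows and $\|W\|^2\le4\eta$, so $\|W\|_F^2\le4m\eta$. By (2) and a union bound, except with probability $(pm)^{-2}$,
$$\|X_j^*w\|^2\le4\eta(16\kappa+96\Lambda)\le8960\,C_0<\tfrac1{16}\quad\text{for all }j\notin J.$$
Adding the failure probabilities proves Theorem 1 for $\kappa\le\log(pm)$, the range in which it contains the statement of [7].

### A.4 Direction condition for larger $\kappa$

Here we first set aside a few blocks of large Frobenius norm. Let $\theta=\rho m/\Lambda$, and call $i\ne j$ *heavy for $j$* if $\|X_j^*X_i\|_F^2\ge\theta$.

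Apply Lemma 1 to the scalars $Y_\ell(i)=\min\{1,\|X_j^*X_i\|_F^2/\theta\}$, whose sum over $i$ is at most $m\|X\|^2/\theta$. With $R=1$ and $t=3\Lambda$, their sum over $J$ is at most $7\Lambda$ for every $j$, except with probability $(pm)^{-2}$. On this event, $J$ contains at most $7\Lambda$ indices that are heavy for $j$.

Let $M_j$ be $X_j^*X_J$ with the heavy blocks, and block $j$ if present, set to zero. On the same event, $\|M_j\|_F^2\le7\Lambda\theta=7\rho m$. The Gram condition gives $\|M_j\|^2\le\eta$.

Put $a=G^{-1}v$ and apply (2) with $W=M_jG^{-1}$. Except with probability $(pm)^{-2}$, for all $j$,
$$\|M_ja\|^2\le448\kappa\rho+384\eta\Lambda\le8576\,C_0<\tfrac1{100}.$$
Let $\Delta=\max_{j\le p}\|\sum_{i\in J\setminus\{j\}}X_j^*X_ia_i\|$. The block rows of $Ga=v$ give $\|a_i\|\le2(1+\Delta)$ for $i\in J$. Restoring the heavy blocks, we obtain
$$\Delta\le\tfrac1{10}+7\Lambda\mu_B\cdot2(1+\Delta)\le0.1+0.014(1+\Delta).$$
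Thus $\Delta<\frac14$, which implies the direction condition. The total failure probability is at most $(pm)^{-1}(2\pi\Lambda)^{-1/2}+4(pm)^{-2}$, and Theorem 1 is proved. ∎

## B Proof of Theorem 2

**The design.** Put $r=qm$, so that $p=r+q$. Write $\mathbb R^n$ as the orthogonal sum of a space $V=\mathbb R^r$, lines spanned by unit vectors $g_2,\dots,g_r$, and spaces $V_1,\dots,V_r$ of dimension $m-1$. The dimensions add up to $pm-1$.

Let $f_1,\dots,f_r$ be an orthonormal Hadamard basis of $V$, with entries $\pm r^{-1/2}$. Let $e=m^{-1/2}(1,\dots,1)^*\in\mathbb R^m$. Let $Q_i$ annihilate $e$ and map $e^\perp$ isometrically onto $V_i$. For $0<\epsilon<1$, define
$$X_1=f_1e^*+Q_1,\qquad X_i=\big(\sqrt{1-\epsilon^2}\,f_i+\epsilon g_i\big)e^*+Q_i\quad(2\le i\le r).$$
The first block is treated differently only to make $n<pm$. The last $q$ blocks partition the standard basis of $V$.

The columns of the first $r$ blocks are orthonormal, and so are those of the last $q$. Hence $\|X\|^2\le2$. Inner products between the two families are at most $(rm)^{-1/2}\le1/m$ in absolute value. Therefore $\mu\le1/m$ and $\mu_B\le m(rm)^{-1/2}=q^{-1/2}$.

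**The model.** Choose $I$ uniformly. For $i\in I$ let $\beta_i=\pm Me$ with independent fair signs, where $M=\tau/(4\epsilon^2)$. Both (a) and (b) hold, the coefficients are symmetric, and $\kappa=m$.

**The error.** Fix any realization of $\beta$ and $z$, and put $D=\|X\beta-X\widehat\beta\|$. Let $T=I\cap\{2,\dots,r\}$, so that $|I\setminus T|\le q+1\le k/8$.

Form $\beta'$ from $\beta$ by setting the blocks in $T$ to zero and adding to the last $q$ blocks the coordinates of
$$\sqrt{1-\epsilon^2}\sum_{i\in T}\langle e,\beta_i\rangle f_i.$$
This vector has Euclidean norm at most $M\sqrt k$. It is spread over $q$ blocks, so its $\ell_{2,1}$ norm is at most $M\sqrt{qk}=Mk/4$. Consequently,
$$\|\beta'\|_{2,1}\le\tfrac38Mk,\qquad\|X\beta-X\beta'\|^2\le\epsilon^2M^2k.$$

On the other hand, for $i\in T$ we have $\langle g_i,X(\widehat\beta-\beta)\rangle=\epsilon\langle e,\widehat\beta_i-\beta_i\rangle$. Bessel's inequality and Cauchy–Schwarz give
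$$\|\widehat\beta\|_{2,1}\ge\sum_{i\in T}|\langle e,\widehat\beta_i\rangle|\ge\tfrac78Mk-\frac{\sqrt k\,D}{\epsilon}.$$
Comparing the objective (1) at $\widehat\beta$ and at $\beta'$, we find
$$\tau\Big(\tfrac78Mk-\frac{\sqrt k\,D}{\epsilon}\Big)\le\|z\|^2+\epsilon^2M^2k+\tfrac38\tau Mk.$$
Substituting the value of $M$ yields
$$D\ge\frac{\tau\sqrt k}{16\epsilon}-\frac{\epsilon\|z\|^2}{\tau\sqrt k}.$$
None of $p,m,k,\tau$ or the law of $z$ depends on $\epsilon$. So $D\to\infty$ in probability as $\epsilon\to0$, and any sufficiently small $\epsilon$ proves the theorem. ∎
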